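\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{A Short Analysis of No-Regret Learning\\ in the Two-Echelon Supply Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-echelon inventory model, a retailer orders from a supplier and both hold stock against random demand. Zhang, Chen, Luo and Wang gave algorithms that learn the optimal base-stock levels when the demand distribution is unknown. We give a simpler proof of their main theorem, for the same algorithm and with the same rates. The proof treats the supplier's gradient descent as a search for the zero of one fixed monotone function, which makes the convexified loss of the original analysis unnecessary. One more lemma gives their two theorems for the decentralized setting, and improves the bound on the retailer's individual regret from $\otil(T^{3/4})$ to $\order(\sqrt{T\log T})$.
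\end{abstract}

\section{Introduction}

A two-echelon supply chain consists of a retailer (Agent 1, \emph{he}), who serves random customer demand, and a supplier (Agent 2, \emph{she}), who serves his orders. Unsold goods and unmet demand both cost money, and a shortage upstream delays deliveries downstream. When the demand distribution is known, each agent should order up to a fixed \emph{base-stock} level~\cite{CS}, and linear transfer payments can make selfish agents choose the levels that are best for the chain~\cite{CZ}.

Zhang, Chen, Luo and Wang~\cite{ZCLW} showed that these levels can be learned online. Their main theorem (Theorem 3.2; we use the arXiv numbering) concerns a \emph{centralized} planner. Over $T$ rounds the planner has regret $\otil(\sqrt T)$, and the two levels converge at rates $\otil(T^{-1/2})$ and $\otil(T^{-1/4})$. Their Theorems 3.4 and 3.5 treat \emph{decentralized} agents bound by a learned contract. We reprove all three theorems without changing the algorithms. The only outside results we use are the standard concentration inequalities in Appendix~\ref{app:aux}.

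\subsection{Techniques and Results}

\textbf{Techniques.} The expected loss is not convex, and the original proof is built around this obstacle. It shows that a data-dependent augmented loss is convex with high probability and bounds the expected regret of Online Gradient Descent (OGD) on it. It then transfers the bound to the true loss and converts it into a high-probability distance bound by strong convexity. Quantiles are controlled through a grid and the spacings of order statistics. The main theorem takes nine lemmas.

We use three, and bound distances directly. The optimal supplier level is the zero of a monotone function $\psi$ that does not depend on the data. Given the empirical distribution, the demands arrive in uniformly random order, and it follows that each OGD step has conditional mean close to $\psi$. The usual telescoping sum then bounds the squared distance to the zero, with high probability. The augmentation is just a small error term and may be omitted. Since the loss is smooth, regret is bounded by the sum of squared distances.

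This route also avoids two steps of the original proof that do not hold as written (both in its Lemma A.6). The OGD directions are treated there as unbiased, although consecutive directions share a demand and all of them depend on the whole sample. The loss is also claimed to be strongly convex in the supplier's level over the whole search interval, although it can be linear on part of it (Remark~\ref{rem:scope}).

\medskip\noindent
\textbf{Our results.} Table~\ref{tab} compares the guarantees. The improvement for Agent 1 comes from one observation: in a typical round, what he could gain by changing his level is at most the regret of the whole chain.

\begin{table}[h]
\centering
\caption{Guarantees for the algorithms of~\cite{ZCLW}. Here $\ell=\log(T/\delta)$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Setting & $\Reg_T$ & $\Reg_{T,1}$ & $\Reg_{T,2}$ & Error of Agent 1 & Error of Agent 2\\ \hline
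Centralized, \cite{ZCLW} and Theorem~\ref{thm:c} & $\otil(\sqrt T)$ & -- & -- & $\order(\sqrt{\ell/T})$ & $\order((\ell/T)^{1/4})$\\ \hline
Decentralized, \cite{ZCLW} & $\otil(\sqrt T)$ & $\otil(T^{3/4})$ & $\order(\log^3T)$ & $\order(\sqrt{\ell/T})$ & $\order(\ell/T^{1/4})$\\ \hline
Decentralized, Theorem~\ref{thm:d} & $\otil(\sqrt T)$ & $\otil(\sqrt T)$ & $\order(\log^3T)$ & $\order(\sqrt{\ell/T})$ & $\order((\ell/T)^{1/4})$\\ \hline
\end{tabular}}
\end{table}

\subsection{Related Works}

The closest work is~\cite{ZCLW}. The online model, the algorithms and the contract are theirs. So are the low-switching reduction (Lemma~\ref{lem:settle}), the monotonicity of $\psi$ in this model and the bound on the contract coefficient, which we reprove. A 2026 journal article~\cite{POM} returns to the same problem. Its text was not available to us, so our comparisons are with the arXiv version of~\cite{ZCLW}, the only proof of these theorems that we know. The description of the optimum in Lemma~\ref{lem:psi} is a case of the Clark--Scarf decomposition~\cite{CS} and of the newsvendor equations for serial systems~\cite{HIZ}.

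Serial systems with unknown demand have also been studied with other algorithms: stochastic gradients~\cite{YH}, minibatch gradients~\cite{LXYZ} and sample average approximation~\cite{ZGWZ}. For the last method with a single echelon, see~\cite{CM,LYZZ}.

Our tools come from stochastic and online optimization. Finding the zero of a monotone function from noisy values goes back to Robbins and Monro~\cite{RM}. The telescoping sums for OGD and for Online Newton Step (ONS) are from~\cite{Z} and~\cite{HAK}, and the lazy updates used in~\cite{ZCLW} follow~\cite{SK}. Controlling a pass over shuffled data through the unused part of the sample is the method of Shamir~\cite{Sh}. Absorbing martingale noise into a quadratic term, as in Lemma~\ref{lem:ons}, is a standard route to fast rates~\cite{KT}. The comparison of Agent 1 with the chain is a one-player form of the potential property~\cite{MS}.

\section{Preliminary}

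\textbf{Notations.} Fix $T\ge2$ and $\delta\in(0,1)$, and put $\ell=\log(T/\delta)$. The symbol $\order(\cdot)$ hides factors polynomial in the problem constants and their reciprocals, and $\otil(\cdot)$ also hides powers of $\log T$. We write $x^\pm=\max\{\pm x,0\}$, and $\Pi_J$ for projection onto an interval $J$.

The demands $d_1,d_2,\dots$ are i.i.d.\ with distribution function $\Phi$, and $X,Y$ denote two further independent demands. The assumptions are those of~\cite{ZCLW}.

\begin{assumption}
Demand lies in $[d,D]$, where $0<d<D$.
\end{assumption}
\begin{assumption}
Demand has a density $\phi$ with $0<\gamma\le\phi\le\Gamma$ on $[d,D]$.
\end{assumption}

The inverse $\Phi^{-1}$ takes values in $[d,D]$. The unit holding costs are $h_1,h_2>0$ and the unit backorder cost is $p_1>0$. Put
\[
C(y)=h_1y^++p_1y^-,\qquad c=h_1+p_1,\qquad \kappa=\frac{h_2+p_1}{c},\qquad s_{\max}=D-\frac{h_2}{\Gamma(h_2+p_1)}.
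\]
With base-stock levels $a$ for Agent 1 and $b$ for Agent 2, the expected loss of the chain per round is
\begin{equation}\label{eq:H}
H(a,b)=\E\big[C(a-(X-b)^+-Y)+h_2(b-X)^+\big].
\end{equation}
The theorems of~\cite{ZCLW} presuppose that $\kappa\le1$, since their algorithms use a $\kappa$-quantile, and that the minimizer $s^*=(s_1^*,s_2^*)$ of $H$ is unique, since they assert convergence to it. We keep both conventions. Remark~\ref{rem:scope} says what happens without uniqueness.

\paragraph{Online Inventory Control.} Let $s_t=(s_{t,1},s_{t,2})\in[0,D]^2$ be the targets for round $t$, chosen before $d_t$ is seen. Let $\wh s_{t,1},\wh s_{t,2}$ be the stock levels at the start of the round. Initially these equal the targets and nothing is owed. Agent 1 serves $d_t$, receives any late shipment, and orders $o_t$. Agent 2 ships what she can and restocks. Thus
\begin{align*}
\wt s_{t,1}&=\wh s_{t,1}-d_t+(o_{t-1}-\wh s_{t-1,2})^+, & o_t&=(s_{t+1,1}-\wt s_{t,1})^+,\\
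\wh s_{t+1,1}&=\wt s_{t,1}+\min\{\wh s_{t,2},o_t\}, & \wh s_{t+1,2}&=\max\{s_{t+1,2},\wh s_{t,2}-o_t\}.
\end{align*}

\section{Main Results}

\subsection{Centralized Setting}\label{sec:c}

A planner chooses both targets, and has regret
\[
\Reg_T=\sum_{t=1}^T\big(C(\wh s_{t,1}-d_t)+h_2(\wh s_{t,2}-o_t)^+-H(s^*)\big).
\]
Algorithm~\ref{alg:c} restates Algorithms 1 and 2 of~\cite{ZCLW}, with the step size that their analysis uses. Its search direction is built from
\[
q(a,b;u,v)=c\,\I\{u\ge b,\ u+v\le a+b\}-p_1\I\{u\ge b\}+h_2\I\{v\le b\}.
\]
In~\cite{ZCLW} the augmentation weight $\lambda$ is a constant times $\sqrt{\log(TD/\delta)/L}$. We allow any $0\le\lambda\le\order(\sqrt{\ell/L})$.

\begin{algorithm}[h]
\caption{Central planner of~\cite{ZCLW}}\label{alg:c}
Epoch $m$ has length $L_m=2^{m-1}$ and constant targets $(a_m,b_m)$, arbitrary for $m=1$. For $m\ge2$, relabel the demands of epoch $m-1$ as $d_1,\dots,d_L$, and let $\wh\Phi$ be their empirical distribution function. Then $(a_m,b_m)$ is the following pair $(a,b)$.
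\begin{enumerate}
\item Set $a=\min\{x:\wh\Phi(x)\ge\kappa\}$.
\item With $\eta=\Theta(L^{-1/2})$, and with $x_1\in[0,s_{\max}]$ and $d_0$ fixed before the sample is drawn, iterate
\[
g_j=q(a,x_j;d_{j-1},d_j)+\lambda\wh\Phi(x_j),\qquad x_{j+1}=\Pi_{[0,s_{\max}]}(x_j-\eta g_j).
\]
\item Set $b=\frac1L\sum_{j=1}^Lx_j$.
\end{enumerate}
\end{algorithm}

The first lemma says that the system forgets a change of targets after a bounded number of rounds.

\begin{lemma}\label{lem:settle}
Stock levels and orders are always $\order(1)$ in absolute value, and $o_t=d_t$ in all but $\order(1)$ rounds of any interval on which $s_{t,1}$ is constant. Suppose the rounds are split in advance into $N$ intervals, called blocks, on each of which $s_t$ is constant and determined by demands before the block. Then all rounds outside a fixed set of size $\order(N)$ are \emph{settled}, meaning that $s_t$ is independent of $(d_{t-1},d_t)$ and
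\[
o_t=d_t,\qquad \wh s_{t-1,2}=\wh s_{t,2}=s_{t,2},\qquad \wh s_{t,1}=s_{t,1}-(d_{t-1}-s_{t,2})^+.
\]
\end{lemma}

The second lemma contains everything we need about the loss.

\begin{lemma}\label{lem:psi}
We have $s_1^*=\Phi^{-1}(\kappa)$, $d<s_2^*\le s_{\max}$, and $H(s)-H(s^*)\le\order(\|s-s^*\|^2)$ for all $s$. For some $\sigma>0$ with $1/\sigma=\order(1)$, the function $\psi(b)=\E\,q(s_1^*,b;X,Y)$ satisfies
\begin{equation}\label{eq:secant}
\psi(b)(b-s_2^*)\ge\sigma(b-s_2^*)^2\qquad\text{for all }b\in[0,D].
\end{equation}
\end{lemma}

The expected loss in a settled round is $\E H(s_t)$, so the two lemmas give
\begin{equation}\label{eq:reduce}
\E[\Reg_T]\le\order(V+N),\qquad\text{where}\quad V=\E\sum_{t=1}^T\|s_t-s^*\|^2.
\end{equation}
It remains to bound the distances, which is the job of the third lemma.

\begin{lemma}\label{lem:ogd}
For a sample of size $L\le T$, with probability at least $1-\delta/T$, each of $\|\wh\Phi-\Phi\|_\infty$, $|a-s_1^*|$ and $(b-s_2^*)^2$ is $\order(\sqrt{\ell/L})$.
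\end{lemma}

Summing over epochs gives the main theorem. The proofs are in Appendix~\ref{app:c}.

\begin{theorem}[Theorem 3.2 of~\cite{ZCLW}]\label{thm:c}
Let $M=\order(\log T)$ be the number of epochs of Algorithm~\ref{alg:c}. With probability at least $1-\delta$,
\[
|a_M-s_1^*|\le\order\Big(\sqrt{\log(T/\delta)/T}\Big),\qquad |b_M-s_2^*|\le\order\Big(T^{-1/4}\log^{1/4}(T/\delta)\Big).
\]
For $\delta=T^{-2}$, we have $\E[\Reg_T]\le\order(\sqrt{T\log T})$.
\end{theorem}

\subsection{Decentralized Setting with Contracts}\label{sec:d}

Now each agent chooses a target, and Agent 2 sees only the orders. She pays Agent 1 an amount $\omega_t$ for each unit that she ships late in round $t$. Her loss at stock level $x$ is therefore $f_t(x)=h_2(x-o_t)^++\omega_t(x-o_t)^-$. As in~\cite{ZCLW}, each agent is compared with a fixed level $z$, while the other's stock levels or orders are left as they were:
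\begin{align*}
\Reg_{T,1}(z)&=\sum_{t=1}^T\big[C(\wh s_{t,1}-d_t)-\omega_t(\wh s_{t,2}-o_t)^-\big]-\sum_{t=1}^T\big[C(z_t-d_t)-\omega_t(\wh s_{t,2}-d_t)^-\big],\\
\Reg_{T,2}(z)&=\sum_{t=1}^T\big[f_t(\wh s_{t,2})-f_t(z)\big].
\end{align*}
Here $z_1=z$, and $z_t=z-(d_{t-1}-\wh s_{t-1,2})^+$ is the stock that Agent 1 would have under level $z$.

Algorithm~\ref{alg:d} restates Algorithms 3, 5 and 6 of~\cite{ZCLW}. Two details are left open there. For the feasible interval of ONS we take $[d,D]$, which their analysis uses. Where the formula for $\omega$ is undefined, we take any fixed constant $\omega\ge0$.\footnote{Their pseudocode puts each target into effect one round later. This shifts the blocks by one round and does not affect the proof.}

\begin{algorithm}[h]
\caption{Decentralized protocol of~\cite{ZCLW}}\label{alg:d}
Epoch $m$ has length $L_m=2^{m-1}\lceil K\ell^4\rceil$, where $K$ is a large enough problem-dependent constant. Compute $\wh\Phi,a_m,b_m$ from the previous epoch as in Algorithm~\ref{alg:c}. During epoch $m$:
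\begin{enumerate}
\item Agent 1 uses the target $a_m$.
\item The contract coefficient is $\omega=h_2\pi_m/(1-\pi_m)$, where $\pi_m=\wh\Phi(b_m)$, provided that $m\ge2$ and $\pi_m<1$.
\item Agent 2 numbers the rounds of the epoch $i=1,2,\dots$ and restarts ONS from her previous target $x_1\in[d,D]$. With $\eta=\max\{h_2,\omega\}^2/(\gamma(h_2+\omega))$ and $A_0=1/T$, she computes
\[
g_i=(h_2+\omega)\I\{o_i\le x_i\}-\omega,\qquad A_i=A_{i-1}+g_i^2,\qquad x_{i+1}=\Pi_{[d,D]}(x_i-\eta g_i/A_i).
\]
For $n=1,2,4,\dots$, her target in rounds $n\le i<2n$ is $\bar x_n=\frac1n\sum_{j\le n}x_j$.
\end{enumerate}
\end{algorithm}

The only new ingredient is that Agent 2 approaches her best response to the current contract.

\begin{lemma}\label{lem:ons}
Condition on the history before an epoch. Suppose that $\omega=\order(1)$, and let $y=\Phi^{-1}(\omega/(h_2+\omega))$. For each round $n$ of the epoch, with probability at least $1-\delta/T$, we have $(\bar x_n-y)^2\le\order(\ell/n)$.
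\end{lemma}

The next theorem contains Theorems 3.4 and 3.5 of~\cite{ZCLW}. As in their proof, convergence is measured at the end of an epoch, because ONS restarts in the next one. The proofs are in Appendix~\ref{app:d}.

\begin{theorem}\label{thm:d}
Suppose Algorithm~\ref{alg:d} completes at least two epochs, and let $\tau\le T$ be the last round of the last completed one. With probability at least $1-2\delta$,
\[
|s_{\tau,1}-s_1^*|\le\order(\sqrt{\ell/T}),\qquad |s_{\tau,2}-s_2^*|\le\order((\ell/T)^{1/4}).
\]
For every $T\ge2$ and $\delta\in[T^{-3},T^{-2}]$,
\[
\E[\Reg_T],\ \ \sup_z\E[\Reg_{T,1}(z)]\le\order(\sqrt{T\log T}),\qquad \sup_z\E[\Reg_{T,2}(z)]\le\order(\log^3T).
\]
\end{theorem}

\section{Conclusion and Future Directions}

The guarantees of~\cite{ZCLW} follow from a one-dimensional root-finding bound and the smoothness of the loss. The exponent $1/4$ is not forced by the problem: solving an empirical version of $\psi=0$ gives the planner logarithmic regret (Remark~\ref{rem:saa}). Our argument needs fully observed demands, so it leaves open the censored-demand question raised in~\cite{ZCLW}.

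\appendix

\section{Omitted proofs in Section~\ref{sec:c}}\label{app:c}

\begin{proof}[Proof of Lemma~\ref{lem:settle}]
Let $P_t=\wt s_{t,1}+d_t$ be Agent 1's stock including what he is owed. The dynamics give
\[
P_{t+1}=\max\{s_{t+1,1},P_t-d_t\},\qquad o_t=P_{t+1}-P_t+d_t,\qquad \wh s_{t,1}=P_t-(o_{t-1}-\wh s_{t-1,2})^+.
\]
Hence $P_t,\wh s_{t,2}\in[0,D]$ and $o_t\in[0,2D]$, which proves boundedness.

Let $k=\lceil D/d\rceil$, and suppose that $s_{t,1}=a$ on $[t_0,t_1]$. There $P_t\ge a$, and $P_t$ falls by at least $d$ per round until it reaches $a$. So $P_t=a$ and $o_t=d_t$ for $t_0+k\le t<t_1$. If also $s_{t,2}=b$ on $[t_0,t_1]$, the same argument applies to $\wh s_{t,2}$ from round $t_0+k$ on, and gives $\wh s_{t,2}=b$ for $t_0+2k\le t\le t_1$. Thus the rounds $t_0+2k<t<t_1$ of a block are settled.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
We define $s_1^*=\Phi^{-1}(\kappa)$, take $s_2^*$ to be a zero of $\psi$, and check that this pair minimizes $H$. The integrand in~\eqref{eq:H} is Lipschitz and almost surely differentiable at each $(a,b)$, so
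\[
\partial_aH=c\,\Prob(Y\le a,\ X+Y\le a+b)-p_1,\qquad \partial_bH=\E\,q(a,b;X,Y).
\]
Splitting the probability according to whether $X<b$ gives
\begin{equation}\label{eq:diag}
\partial_aH-\partial_bH=c\,\Phi(b)\,(\Phi(a)-\kappa).
\end{equation}
At $a=s_1^*$ the two derivatives agree, and therefore
\begin{equation}\label{eq:psi}
\psi(b)=c\int_d^{s_1^*}\Phi(s_1^*+b-y)\,\phi(y)\,\mathrm dy-p_1.
\end{equation}

This function is nondecreasing and $c\kappa\Gamma$-Lipschitz, with $\psi(2d-s_1^*)=-p_1$ and $\psi(D)=h_2$. So it has a zero $s_2^*$, with $D-s_2^*\ge h_2/(c\kappa\Gamma)$ and $s_1^*+s_2^*-2d\ge p_1/(c\kappa\Gamma)$. The first inequality says that $s_2^*\le s_{\max}$. Differentiating~\eqref{eq:psi} and measuring the set of $y$ where both densities are positive, we get for almost every $b$
\[
\psi'(b)\ge c\gamma^2\min\{D-b,\ s_1^*+b-2d,\ s_1^*-d\}.
\]
Since $s_1^*-d\ge\kappa/\Gamma$, the minimum at $b=s_2^*$ is at least $\rho=\min\{h_2,p_1\}/(c\Gamma)\le D$. Hence $\psi'\ge c\gamma^2\rho/2$ within distance $\rho/2$ of $s_2^*$. By monotonicity, the inequality in~\eqref{eq:secant} holds whenever $|b-s_2^*|\le D$, with $\sigma=c\gamma^2\rho^2/(4D)$.

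By~\eqref{eq:diag}, on each line $a+b=\mathrm{const}$ the function $H$ is smallest at $a=s_1^*$. On the line $a=s_1^*$ it is smallest at the zero of $\psi$. So $s^*$ is a minimizer. If $s_2^*\le d$, then by~\eqref{eq:diag} every point with $a+b=s_1^*+s_2^*$ and $b\le d$ would be one too, contrary to uniqueness. Finally, $\nabla H$ is $\order(1)$-Lipschitz because $X$, $Y$ and $X+Y$ have densities at most $\Gamma$. As $\nabla H(s^*)=0$, the quadratic bound on $H$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ogd}]
Let $F_j$ be the empirical distribution function of $d_j,\dots,d_L$, so that $F_1=\wh\Phi$. By the DKW inequality and a union bound, with probability at least $1-\delta/(2T)$,
\begin{equation}\label{eq:dkw}
\|F_j-\Phi\|_\infty\le\varepsilon_j:=\sqrt{2\ell/(L-j+1)}\qquad\text{for all }j\le L.
\end{equation}
Since $\wh\Phi(a-)\le\kappa\le\wh\Phi(a)$, this gives $\gamma|a-s_1^*|\le|\Phi(a)-\kappa|\le\varepsilon_1$. The claim about $b$ is trivial if $L<\ell$. So assume $L\ge\ell$, in which case $|g_j|\le B$ for a constant $B=\order(1)$.

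\emph{The mean of a step.} Let $\F_j$ be the $\sigma$-field generated by $\wh\Phi$ and $d_1,\dots,d_{j-1}$. It determines $a$, $x_j$ and $F_j$. We claim that on the event~\eqref{eq:dkw},
\begin{equation}\label{eq:mean}
\E[g_{j+1}\mid\F_j]=\psi(x_j)+\order(\varepsilon_j)\qquad(1\le j<L).
\end{equation}
Only the bounds on $F_1$ and $F_j$ will be used, and these are $\F_j$-measurable events.

By exchangeability, given $\F_j$, the pair $(d_j,d_{j+1})$ consists of two draws without replacement from the $L-j+1$ remaining demands. Drawing with replacement changes any probability by at most $1/(L-j+1)$. Replacing one of the two independent draws by a draw from $\Phi$ changes the probability of a closed convex set by at most $2\varepsilon_j$, because its sections are intervals. Thus for every closed convex $S\subseteq\mathbb R^2$,
\begin{equation}\label{eq:convex}
\Prob\big((d_j,d_{j+1})\in S\mid\F_j\big)=\Prob\big((X,Y)\in S\big)+\order(\varepsilon_j).
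\end{equation}
The function $q(s_1^*,x_j;\cdot,\cdot)$ is a linear combination of three indicators of such sets. So $q(s_1^*,x_j;d_j,d_{j+1})$ has conditional mean $\psi(x_j)+\order(\varepsilon_j)$. It equals $q(a,x_{j+1};d_j,d_{j+1})$ unless one of $d_j$, $d_{j+1}$ and $d_j+d_{j+1}-s_1^*$ is within $|a-s_1^*|+\eta B=\order(\varepsilon_j)$ of $x_j$. By~\eqref{eq:convex} and the density bound, these three strips have conditional probability $\order(\varepsilon_j)$. Since also $\lambda=\order(\varepsilon_j)$, the claim follows.

\emph{Summing the steps.} Let $e_j=x_j-s_2^*$. As $s_2^*\in[0,s_{\max}]$, we have $e_{j+1}^2\le e_j^2-2\eta g_je_j+\eta^2B^2$. Telescoping, and using $|e_{j+1}-e_j|\le\eta B$, we get
\[
\sum_{j<L}g_{j+1}e_j\le\sum_{j<L}g_{j+1}e_{j+1}+L\eta B^2\le\frac{D^2}{2\eta}+\frac32L\eta B^2=\order(\sqrt L).
\]
Each term $g_{j+1}e_j$ is bounded and $\F_{j+2}$-measurable. Azuma's inequality, applied separately to odd and even $j$, therefore gives $\sum_{j<L}\E[g_{j+1}\mid\F_j]\,e_j\le\order(\sqrt{L\ell})$ with probability at least $1-\delta/(2T)$. When this and~\eqref{eq:dkw} both hold, \eqref{eq:secant} and~\eqref{eq:mean} yield
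\[
\sigma\sum_{j<L}e_j^2\le\sum_{j<L}\psi(x_j)e_j\le\order(\sqrt{L\ell})+\order\Big(\sum_{j<L}\varepsilon_j\Big)=\order(\sqrt{L\ell}).
\]
Since $e_L^2\le D^2$, we conclude that $(b-s_2^*)^2\le\frac1L\sum_{j\le L}e_j^2\le\order(\sqrt{\ell/L})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
With probability at least $1-\delta$, the bounds of Lemma~\ref{lem:ogd} hold for all epochs $m\ge2$. Since $L_{M-1}>T/4$, the two rates follow. On this event $\|(a_m,b_m)-s^*\|^2\le\order(\sqrt{\ell/L_m})$ for every $m$, so
\[
V\le\sum_{m\le M}\order(\sqrt{\ell L_m})+2D^2T\delta=\order(\sqrt{T\ell}+T\delta).
\]
Now apply~\eqref{eq:reduce} with $N=M$ and $\delta=T^{-2}$.
\end{proof}

The next two remarks are not needed for the theorems.

\begin{remark}\label{rem:scope}
Without uniqueness, define $s^*$ as in the proof of Lemma~\ref{lem:psi}. The proof of Theorem~\ref{thm:c} then needs only $s_2^*\ge0$, and that of Theorem~\ref{thm:d} only $s_2^*\ge d$. If $s_2^*<0$, the conclusion of Theorem~\ref{thm:c} is false. Indeed, $a_m$ still approaches $s_1^*$, while $H(s_1^*,b)\ge H(s_1^*,0)>H(s^*)$ for all $b\ge0$, so the regret is linear. This happens for uniform demand on $[1,4]$ and $(h_1,h_2,p_1)=(29,19,1)$, where $\psi(0)=2/3$.

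Also, \eqref{eq:secant} cannot be replaced by strong convexity. If $D<2d$, then~\eqref{eq:psi} shows that $H(s_1^*,\cdot)$ is linear on $[0,2d-D]$.
\end{remark}

\begin{remark}\label{rem:saa}
If one is free to change the algorithm, OGD can be dropped. Put
\[
\wh\psi(x)=cL^{-2}\,\#\{(i,j):d_j\le a,\ d_i+d_j\le a+x\}-p_1,
\]
and let $b$ be the least $x\in[0,s_{\max}]$ with $\wh\psi(x)\ge0$, or $s_{\max}$ if there is none. Let $\Delta=\|\wh\Phi-\Phi\|_\infty$. Then $|a-s_1^*|\le\Delta/\gamma$, and the argument for~\eqref{eq:convex} gives $\|\wh\psi-\psi\|_\infty=\order(\Delta)$. By~\eqref{eq:secant}, $|b-s_2^*|=\order(\Delta)$. The DKW inequality now gives the rate $\order(\sqrt{\ell/T})$ for both levels. It also gives $\E\Delta^2\le1/L$, so $\E[\Reg_T]\le\order(\log T)$ by~\eqref{eq:reduce}.
\end{remark}

\section{Omitted proofs in Section~\ref{sec:d}}\label{app:d}

\begin{proof}[Proof of Lemma~\ref{lem:ons}]
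Put $e_i=x_i-y$ and $\nu=\gamma(h_2+\omega)$, so that $g_i^2\le\eta\nu$. All sums below are over $i\le n$. Multiply $e_{i+1}^2\le(e_i-\eta g_i/A_i)^2$ by $A_i/(2\eta)$ and sum, to get
\begin{equation}\label{eq:ons}
\sum g_ie_i\le\frac{A_0D^2+\sum g_i^2e_i^2}{2\eta}+\frac\eta2\sum\frac{g_i^2}{A_i}\le\frac\nu2\sum e_i^2+\order(\ell).
\end{equation}
Here we used $\sum g_i^2/A_i\le\log(A_n/A_0)$.

Let $\xi_i=(h_2+\omega)(\I\{d_i\le x_i\}-\Phi(y))\,e_i$. By Lemma~\ref{lem:settle}, $\xi_i=g_ie_i$ in all but $\order(1)$ rounds. Given the past, $\xi_i$ has mean at least $\nu e_i^2$ and lies in an interval of length $(h_2+\omega)|e_i|$. With $\theta=2\gamma/(h_2+\omega)$, Hoeffding's lemma shows that $\exp(\theta(\frac34\nu e_i^2-\xi_i))$ has conditional mean at most $1$. Apply Markov's inequality to the product of these variables. With probability at least $1-\delta/T$,
\[
\tfrac34\nu\sum e_i^2\le\sum\xi_i+\ell/\theta\le\sum g_ie_i+\order(\ell).
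\]
Together with~\eqref{eq:ons}, this gives $n(\bar x_n-y)^2\le\sum e_i^2\le\order(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:d}]
\emph{Convergence.} Let $y_m$ be the best response $y$ in epoch $m$. If $m\ge2$ and the bounds of Lemma~\ref{lem:ogd} hold for the preceding sample, then
\[
|\pi_m-\Phi(s_2^*)|\le\|\wh\Phi-\Phi\|_\infty+\Gamma|b_m-s_2^*|\le\order((\ell/L_m)^{1/4}).
\]
By~\eqref{eq:psi}, $0=\psi(s_2^*)\ge(h_2+p_1)\Phi(s_2^*)-p_1$. So for $K$ large enough, $1-\pi_m\ge h_2/(2(h_2+p_1))$ and $\omega=\order(1)$. Moreover $\Phi(y_m)=\pi_m$ and $s_2^*\in[d,D]$, so $|y_m-s_2^*|\le\order((\ell/L_m)^{1/4})$. In the first epoch, $\omega=\order(1)$ by convention.

A union bound over Lemmas~\ref{lem:ogd} and~\ref{lem:ons} now gives an event $\mathcal G$ of probability at least $1-2\delta$ on which their bounds hold in every epoch and for every $n$. The last completed epoch has length more than $T/4$, and its final target is $\bar x_n$ with $n>T/8$. Both rates follow.

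\emph{Regret of the chain.} Let $\delta\in[T^{-3},T^{-2}]$, so that $\ell=\order(\log T)$. There are $N=\order(\log^2T)$ blocks. The target $\bar x_n$ is used for at most $n$ rounds. Writing $m(t)$ for the epoch of round $t$, we therefore have on $\mathcal G$
\begin{equation}\label{eq:track}
\sum_{t=1}^T(s_{t,2}-y_{m(t)})^2\le\order(N\ell)=\order(\log^3T).
\end{equation}
Hence $V\le\order(L_1+N\ell+\sum_m\sqrt{\ell L_m}+T\delta)=\order(\sqrt{T\log T})$, and~\eqref{eq:reduce} applies.

\emph{Individual regrets.} We always have $\omega_t=\order(T)$, since $\pi_m<1$ implies $\pi_m\le1-1/T$. Thus $\E\omega_t=\order(1+T\delta)=\order(1)$. Because $C$ and $f_t$ are nonnegative, the unsettled rounds add at most $\order(N)$ to either expected regret, whatever $z$ is.

In a settled round, Agent 1's transfer payments cancel, and his expected regret is
\[
\E\big[H(s_{t,1},s_{t,2})-H(z,s_{t,2})\big]\le\E\big[H(s_t)-H(s^*)\big].
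\]
His total is therefore at most $\order(V+N)$.

For Agent 2, the conditional mean of $f_t$ in a settled round has derivative $(h_2+\omega_t)(\Phi(\cdot)-\Phi(y_{m(t)}))$, so it is smallest at $y_{m(t)}$. Her expected regret in that round is thus at most $\frac\Gamma2\E[(h_2+\omega_t)(s_{t,2}-y_{m(t)})^2]$. In the sum over $t$, the event $\mathcal G$ contributes $\order(\log^3T)$ by~\eqref{eq:track}, and its complement contributes $\order(T^2\delta)=\order(1)$.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

We used the following published inequalities.

\medskip\noindent
\textbf{Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{Ma}.} If $F$ is the empirical distribution function of $k$ independent draws from $\Phi$, then $\Prob(\|F-\Phi\|_\infty>\varepsilon)\le2e^{-2k\varepsilon^2}$ for all $\varepsilon>0$.

\medskip\noindent
\textbf{Hoeffding's lemma~\cite{Ho}.} If $Z$ lies in an interval of length $w$, then $\E e^{\theta(Z-\E Z)}\le e^{\theta^2w^2/8}$ for all real $\theta$.

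\medskip\noindent
\textbf{Azuma's inequality~\cite{Az}.} If $Z_1,\dots,Z_k$ are martingale differences with $|Z_i|\le w$, then $\Prob(\sum_iZ_i\ge u)\le e^{-u^2/(2kw^2)}$ for all $u>0$.

\end{document}
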